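# Worst-case convergence rate of the parallel block Jacobi method with greedy dynamic ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the block Jacobi method for the symmetric eigenvalue problem with greedy dynamic ordering on $p\ge2$ processors, in exact arithmetic. Kudo, Yasuda and Yamamoto showed that each step multiplies the squared norm of the off-diagonal blocks by at most $1-1/(4p-3)$. First, we prove for the same algorithm that $4p-3$ can be replaced by $4p-\max\{5,p^{1/3}/4\}$ over a whole run, at the price of one extra step. Next, for sufficiently large $p$, we construct arbitrarily long runs showing that the order $p^{1/3}$ is optimal. These runs use large blocks and a particular choice of eigenvectors for a multiple eigenvalue. Hence the worst-case convergence factor, taken over all matrix sizes and all choices of eigenvectors, is $1-1/(4p-\Theta(p^{1/3}))$.

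**Keywords** symmetric eigenvalue problem, block Jacobi method, dynamic ordering, global convergence

## 1. Introduction

Consider computing the full eigendecomposition of a real symmetric matrix $A$ on $p$ processors. The parallel block Jacobi method divides $A$ into $2p\times2p$ blocks. At each step it arranges the block indices in $p$ pairs and diagonalizes the $p$ corresponding principal submatrices. In the *dynamic ordering* of Bečka, Okša and Vajteršic [1], the pairs are chosen greedily according to the Frobenius norms of the off-diagonal blocks.

Let $S_k$ be the sum of the squared Frobenius norms of the blocks above the diagonal after $k$ steps. Yamamoto, Lan and Kudo [2] proved global convergence with $S_{k+1}\le(1-1/[p(2p-1)])S_k$. Kudo, Yasuda and Yamamoto [3] improved the factor to $1-1/(4p-3)$, which is, to our knowledge, the best global bound available for this method. Quadratic convergence is also known [2, 4], but only near the limit and under assumptions on the spectrum. Recent work such as [5, 6] develops other orderings. If the greedy matching is replaced by an exact maximum weight matching, averaging over the $2p-1$ rounds of a round robin schedule gives the factor $1-1/(2p-1)$.

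The bound of [3] is sharp for a single step. This leaves open whether many consecutive steps can be equally bad, and whether the greedy strategy makes up its loss of a factor of two over a long run.

We answer both questions. First, we prove that for every symmetric matrix, every $p\ge2$ and every $k\ge1$,

$$S_k\le\left(1-\frac1{4p-\max\{5,\;p^{1/3}/4\}}\right)^{k-1}S_0 .$$

The gain over [3] is unbounded in $p$, although it is of lower order than $4p$. Second, we show that a gain of higher order is impossible. There is an absolute constant $C$ such that, for all large $p$ and all $k$, some matrix and some valid choice of eigenvectors give

$$S_k\ge\left(1-\frac1{4p-Cp^{1/3}}\right)^kS_0>0 .$$

The size of this matrix depends on $p$ and $k$.

Section 2 describes the method in terms of weighted graphs. Section 3 proves the upper bound, and Section 4 constructs the slowly converging runs. Section 5 concludes the paper.

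## 2. The parallel block Jacobi method with greedy dynamic ordering

Let $q=2p\ge4$, and partition $A^{(0)}=A$ into $q\times q$ blocks, with square diagonal blocks of arbitrary sizes. Give the edge $\{I,J\}$ of the complete graph on $\{1,\dots,q\}$ the weight $w^{(k)}_{IJ}=\|A^{(k)}_{I,J}\|_F^2$. Step $k=0,1,\dots$ has two parts.

1. Build a perfect matching $M_k$ by repeatedly taking a heaviest edge whose ends are both unmatched.
2. For each $\{X,Y\}\in M_k$, compute an orthogonal eigenvector matrix of the *pivot submatrix* formed by block rows and columns $X$ and $Y$. Apply these $p$ matrices to $A^{(k)}$ as a similarity transformation to obtain $A^{(k+1)}$.

This is the algorithm of [3] without its stopping test. As there, no rule is imposed for breaking ties or for choosing the eigenvector matrices.

When $k$ is fixed, we omit it and mark the quantities of step $k+1$ with $+$. Let $a_I$ be the weight of the edge of $M$ containing $I$, and put

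$$S=\sum_{I<J}w_{IJ},\qquad g=\frac12\sum_Ia_I .$$

The edge $\{I,J\}$ is still available when the first of its ends is matched. This gives the inequality underlying the usual analysis of greedy matching (see [7]):

$$w_{IJ}\le\max\{a_I,a_J\}.\tag{1}$$

For distinct $e,f\in M$, let $w(e,f)$ be the total weight of the four edges joining $e$ to $f$. The corresponding submatrix is multiplied on both sides by orthogonal matrices, so

$$w^+=0\ \text{ on } M,\qquad w^+(e,f)=w(e,f)\quad(e,f\in M,\ e\ne f).\tag{2}$$

In particular, $S^+=S-g$. Section 3 uses only (1) and (2).

## 3. Global convergence theorem for multiple steps

Our starting point is the following result.

**Theorem 1** ([3, Theorem 3]) *For every $k\ge0$, we have $S_{k+1}\le(1-1/(4p-3))S_k$.*

To see that the constant is sharp for one step, give weight $1$ to the $4p-3$ edges meeting $\{1,2\}$ and weight $0$ to the others, and make $\{1,2\}$ slightly heavier. In this example a few vertices carry all the weight and are matched with each other. For this to continue, the edges among the heavy vertices must be refilled after every step. We will show that refilling them forces the matchings to become heavier.

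Assume $S>0$, so that $g>0$, and define

$$x_I=\frac{a_I}{2g},\qquad v_{IJ}=\frac{w_{IJ}}{2g},\qquad \varepsilon_{IJ}=x_I+x_J-v_{IJ},\qquad m=1+\sum_{I\ne J}\varepsilon_{IJ},$$

where the last sum is over ordered pairs. Then $\sum_Ix_I=1$, and $\varepsilon_{IJ}\ge\min\{x_I,x_J\}$ by (1). Since $\sum_{I\ne J}(x_I+x_J)=2q-2$, we have

$$\frac Sg=4p-1-m,\qquad S^+=\left(1-\frac1{4p-1-m}\right)S.\tag{3}$$

Thus we need lower bounds on $m$.

The edges of $M_k$ contribute $1$ to $\sum_{I\neq J}\varepsilon_{IJ}$. Hence $m\ge2$, which is Theorem 1. If $k\ge1$, the edges of $M_{k-1}$ have weight zero and contribute $2$. An edge in both matchings has $x_I=x_J=0$, so nothing is counted twice. Therefore

$$m_k\ge4\qquad(k\ge1).\tag{4}$$

We now bound the average of $m_k$ over many steps. The first lemma is an inequality of Carlson type. Write $x_{(1)}\ge\dots\ge x_{(q)}$ for the sorted entries of $x$.

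**Lemma 2** *We have $\sum_Ix_I^2\ge8/(9m)$.*

**Proof** Let $\psi(t)=x_{(i)}$ on $(i-1,i]$ and $\psi(t)=0$ for $t>q$. Then $\int_0^\infty\psi\,dt=1$ and

$$m\ge\sum_{I,J}\min\{x_I,x_J\}=\sum_i(2i-1)x_{(i)}=2\int_0^\infty t\,\psi(t)\,dt .$$

With $L=3m/2$, the Cauchy–Schwarz inequality gives

$$m\le\int_0^\infty(L-t)\psi\,dt\le\int_0^L(L-t)\psi\,dt\le\Big(\frac{L^3}{3}\sum_Ix_I^2\Big)^{1/2}.$$

Squaring proves the claim. (QED)

In the next two lemmas, assume $q>4$ and $S^+>0$. The vector $x$ is constant on each pair of $M$. Number the pairs $e_1,\dots,e_p$ so that these values satisfy $z_1\ge\dots\ge z_p$, and note that $\sum_\ell z_\ell=1/2$. Write the two values of $x^+$ on $e_\ell$ as

$$z_\ell+\xi_\ell\pm\sigma_\ell,\qquad\sigma_\ell\ge0 .$$

Finally, put $\eta=(m+m^+)/(q-4)$ and $(t)_+=\max\{t,0\}$.

**Lemma 3** *We have $\sum_\ell(\xi_\ell)_+=\sum_\ell(-\xi_\ell)_+\le\eta/2$.*

**Proof** The two sums are equal because $x$ and $x^+$ both sum to $1$. Let $\omega_\ell$ be the total weight of the edges with exactly one end in $e_\ell$. By (2), it is the same for $w$ and $w^+$. Summing $x_I+x_J=v_{IJ}+\varepsilon_{IJ}$ over these edges gives

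$$2(q-4)z_\ell+2=\frac{\omega_\ell}{2g}+\theta_\ell,\qquad\theta_\ell\ge0,\quad\sum_\ell\theta_\ell\le m .$$

Do the same for $x^+$ over the same edges, and subtract:

$$2(q-4)\xi_\ell=\omega_\ell\Big(\frac1{2g^+}-\frac1{2g}\Big)+\theta^+_\ell-\theta_\ell,\qquad\theta^+_\ell\ge0,\quad\sum_\ell\theta_\ell^+\le m^+ .$$

If $g^+\ge g$, then $2(q-4)\sum_\ell(\xi_\ell)_+\le m^+$. Otherwise, $2(q-4)\sum_\ell(-\xi_\ell)_+\le m$. (QED)

Up to an error controlled by $\eta$, a step therefore moves pairs of equal entries of $x$ apart symmetrically. This resembles the chip-firing game of [8], which suggested the first of our two potentials. For an even integer $s$ with $2\le s\le q$, let $\phi(t)=(t-2/s)_+$ and

$$Q=\sum_{i=1}^s(s+1-i)\,x_{(i)},\qquad H=\sum_{I<J}v_{IJ}\min\{\phi(x_I),\phi(x_J)\},\qquad\Phi=2Q-H .$$

Here $Q$ measures how uneven $x$ is, and $H$ measures the weight available among the heavy vertices. Clearly $0\le Q\le s$, and (1) gives $0\le H\le\sum_{I<J}x_Ix_J\le1$. Hence $-1\le\Phi\le2s$.

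**Lemma 4** *The following inequality holds:*

$$\frac4{9m}\le\frac1s+(2s+3)\eta+\Phi^+-\Phi.\tag{5}$$

**Proof** Put $\sigma=\sum_{\ell\le s/2}\sigma_\ell$. We first estimate $Q^+$. Any assignment of the coefficients $s,s-1,\dots,1$ to distinct entries of $x^+$ gives a lower bound on $Q^+$. For $\ell\le s/2$, assign $s+2-2\ell$ to the larger entry on $e_\ell$ and $s+1-2\ell$ to the smaller one. By Lemma 3,

$$Q^+\ge Q+\sigma+\sum_{\ell\le s/2}(2s+3-4\ell)\xi_\ell\ge Q+\sigma-s\eta.\tag{6}$$

Next we estimate $H^+$. Let $\hat z_\ell=z_\ell+\xi_\ell+\sigma_\ell$ and $\alpha_\ell=\sum_{i<\ell}w(e_i,e_\ell)/(2g)$. By (1), $\alpha_\ell\le4\sum_{i<\ell}z_i\le2$. The definition of $H$ and (2) give

$$H=\sum_\ell z_\ell\phi(z_\ell)+\sum_\ell\alpha_\ell\phi(z_\ell),\qquad\frac{g^+}gH^+\le\sum_\ell\alpha_\ell\phi(\hat z_\ell).$$

For $\ell\le s/2$, we have $\phi(\hat z_\ell)-\phi(z_\ell)\le\sigma_\ell+(\xi_\ell)_+$. For $\ell>s/2$, we have $z_\ell\le1/s$, and $\hat z_\ell\le2z_\ell+2\xi_\ell$ because $x^+\ge0$. So in this case $\phi(\hat z_\ell)\le2(\xi_\ell)_+$. Lemma 3 now yields

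$$\frac{g^+}gH^+-H\le-\sum_\ell z_\ell\phi(z_\ell)+2\sigma+2\eta .$$

By Lemma 2,

$$\sum_\ell z_\ell\phi(z_\ell)\ge\frac12\sum_Ix_I^2-\frac1s\ge\frac4{9m}-\frac1s .$$

By (3),

$$\frac{g^+}g=\frac{2q-2-m}{2q-1-m^+}\ge1-\frac m{2q-2}\ge1-\eta .$$

Since $0\le H^+\le1$, the last three displays give

$$H^+-H\le-\frac4{9m}+\frac1s+2\sigma+3\eta .$$

Eliminating $\sigma$ by (6) proves (5). (QED)

Summing (5) along a run leads to our main result.

**Theorem 5** *Let $p\ge2$ and $c=\max\{5,\,p^{1/3}/4\}$. For every real symmetric matrix, the method of Section 2 satisfies*

$$S_{k+1}\le\left(1-\frac1{4p-5}\right)S_k\qquad(k\ge1)\tag{7}$$

*and*

$$S_k\le\left(1-\frac1{4p-c}\right)^{k-1}S_0\qquad(k\ge1).\tag{8}$$

**Proof** We may assume $S_k>0$. Inequality (7) follows from (3) and (4). Together with $S_1\le S_0$, it gives (8) when $c=5$.

Now let $c>5$, so that $p=64c^3$. Put $D=4p-1$, and let $\bar m$ be the mean of $m_0,\dots,m_{k-1}$. By (3) and Jensen's inequality,

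$$\frac{S_k}{S_0}\le\exp\Big(-\sum_{j=0}^{k-1}\frac1{D-m_j}\Big)\le\exp\Big(-\frac k{D-\bar m}\Big).$$

Since $1-1/(4p-c)\ge\exp(-1/(D-c))$, it suffices to prove

$$\frac k{D-\bar m}\ge\frac{k-1}{D-c}.$$

This holds if $\bar m\ge c$. It also holds if $k\le D/c$, because then $k/D\ge(k-1)/(D-c)$.

It remains to exclude the case where $\bar m<c$ and $k>D/c$. Choose an even integer $s\in[5c-2,5c]$. Sum (5) over the steps $0,\dots,k-2$, add the inequality $4/(9m_{k-1})\le1$, and divide by $k$. Using $-1\le\Phi\le2s$ and Jensen's inequality, we obtain

$$\frac4{9\bar m}\le\frac1s+(2s+3)\Big(\frac1k+\frac{2\bar m}{q-4}\Big).$$

Here $s\ge4.6c$, $\;2s+3\le10.6c$, $\;k\ge255c^2$ and $q-4\ge127c^3$. Therefore

$$\frac4{9c}<\frac1c\left[\frac1{4.6}+10.6\Big(\frac1{255}+\frac2{127}\Big)\right]<\frac{0.43}c,$$

which is a contradiction. (QED)

Inequality (7) improves Theorem 1 at every step after the first, for all $p\ge2$. The cube-root term takes over for $p>8000$. We have not optimized its coefficient $1/4$.

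## 4. Optimality of the convergence bound

In this section, we construct runs that match (8) up to the coefficient of $p^{1/3}$. We first reduce the task to the construction of weighted graphs.

**Lemma 6** *Let nonnegative weights $w^{(0)},\dots,w^{(k)}$ and perfect matchings $M_0,\dots,M_{k-1}$ be given. Suppose that, for each $j<k$, they satisfy (2), and satisfy (1) with strict inequality on all edges outside $M_j$. Then they are the weights and matchings of a run of the method on a symmetric matrix with blocks of size $b=(k+1)q^2$. In this run every greedy matching is unique, and the eigenvalues of every pivot submatrix are placed in ascending order.*

**Proof** By strictness, a heaviest edge within any union of pairs of $M_j$ belongs to $M_j$. So $M_j$ is the only greedy matching for $w^{(j)}$.

Form a network with a source, a sink, and a node $(j,\{e,f\})$ for each $j<k$ and each two distinct $e,f\in M_j$. For $0\le j\le k$, represent each edge with $w^{(j)}_{IJ}>0$ by an arc of *level* $j$ carrying this amount of flow:

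- The arc starts at the source if $j=0$. Otherwise it starts at the node $(j-1,\{e,f\})$ whose pairs the edge joins.
- The arc ends at the sink if $j=k$ or the edge lies in $M_j$. Otherwise it ends at the node $(j,\{e,f\})$ whose pairs the edge joins.

By (2), flow is conserved. A flow in an acyclic network is a sum of source-to-sink path flows, with no more paths than arcs [9]. Here this gives at most $b/2$ paths.

To a path carrying flow $\zeta$, associate the matrix $\begin{pmatrix}0&\sqrt\zeta\\\sqrt\zeta&0\end{pmatrix}$. Place its two indices in the two blocks named by the first arc of the path. Let $A$ be the direct sum of these matrices, padded with zero rows and columns so that every block has size $b$.

We maintain the following form. Up to a symmetric permutation, $A^{(j)}$ is the direct sum of

- the matrices of the paths that reach level $j$, each located in the blocks named by its arc of level $j$, and
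- a diagonal matrix with at most two nonzero entries for each of the other paths.

Such a matrix has weights $w^{(j)}$.

For $j<k$, each pivot submatrix is diagonalized by rotations through $\pi/4$ on the paths that end at its pair, and by coordinate vectors elsewhere. An index of a continuing path gives a coordinate eigenvector with eigenvalue zero. The number of these indices plus the number of nonzero eigenvalues is at most $b$. Hence, in ascending order, each of the two blocks has enough positions with eigenvalue zero to hold all these indices. We can therefore send each of them to the block named by the next arc of its path. This gives the required form for $A^{(j+1)}$. (QED)

We construct the weights backward in time. That is, we seek weights $W_0,\dots,W_k$ whose total grows slowly, and perfect matchings $K_1,\dots,K_k$, such that for $1\le t\le k$:

- **(a)** $W_{t-1}=0$ on $K_t$, and $W_t(e,f)=W_{t-1}(e,f)$ for distinct $e,f\in K_t$.
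- **(b)** $W_t$ and $K_t$ satisfy (1).

Each $W_t$ will be the expectation of a random star. The star has a center $X_t$, and a *load* $y_t(J)\ge0$ at each other vertex $J$, which is the weight of the edge $\{X_t,J\}$. The center carries no load. It will walk along a short line of vertices, while newly created load is carried out of the line and spread over a large reservoir.

**The matchings** Let $q$ be large, and let $N$ be the power of two with $q^{1/3}\le N<2q^{1/3}$. Let $r=2NG$ be the largest multiple of $2N$ not exceeding $q-6N$. Choose a *reservoir* of $r$ vertices and three further disjoint sets of $2N$ vertices each, called the *line*, the *store* and the *drain*. Divide the steps into *epochs* of $N$ steps. The matchings depend only on a sequence $d_1,\dots,d_k\in\{0,\dots,N\}$, to be chosen later.

At step $t$, the line consists of $N$ *cells* $(L_j,R_j)$, $1\le j\le N$, and every cell is an edge of $K_t$. After the step, take two vertices that have been in the store since the epoch began, and call them $R_0$ and $L_{N+1}$. Form the pairs

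$$(R_i,L_{i+1}),\qquad0\le i\le N.\tag{9}$$

The pair with $i=d_t$ goes to the store. The others, in order, are the cells of step $t+1$. This exchange between neighbors is reminiscent of the Brent–Luk ordering [10]. At the end of each epoch, the store and the drain exchange roles.

In the first $\log_2(2N)$ steps of an epoch, identify the drain with a hypercube and match it along each coordinate in turn. Then group each drain vertex with its own $G$ reservoir vertices. Within each group, play the $\lceil\log_2(G+1)\rceil$ rounds of a fixed knockout tournament won by the drain vertex. Each round takes one step, and its games are edges of the matching. For large $q$, all this finishes before the last step of the epoch.

No edge is prescribed at two consecutive steps. Indeed, (9) breaks up every cell, at most one vertex of a cell leaves the line, and no hypercube or tournament edge is repeated within an epoch.

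We complete $K_1,K_2,\dots$ in order, matching the remaining vertices at step $t$ so as to avoid $K_{t-1}$ and the edges prescribed at step $t+1$. Their number $\nu$ is even and at least $2N\ge6$, and the allowed graph on them has minimum degree at least $\nu-3\ge\nu/2$. By Dirac's theorem [11], such a graph has a Hamilton cycle, and hence a perfect matching. Thus

$$K_t\cap K_{t+1}=\emptyset.\tag{10}$$

**The random star** Initially the center is in the line, the reservoir vertices have load $1$, and all other loads are zero. Each epoch has a *height* $h$, which is an upper bound on all loads during that epoch. The height before the first epoch is $1$.

At the start of an epoch, the store carries no load, every reservoir load equals the previous height $h'$, and the drain loads are at most $h'$. Let $\beta$ be the mean drain load, and set $h=h'+\beta/G$.

During the hypercube steps, average the loads on each matched pair of the drain. All drain loads then equal $\beta$. Call $h-y(J)$ the *gap* of $J$. The gaps in a tournament group are nonnegative and sum to $(h-\beta)+G(\beta/G)=h$. In each game, move load so that the winner receives both gaps. All loads stay in $[0,h]$. At the end, the reservoir loads equal $h$ and the drain carries no load, as the next epoch requires. Throughout the epoch, the reservoir and the drain together carry load $rh$.

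On the line, let $j=j_t$ be the cell containing the center at step $t$. In each cell $i<j$, move all load to $L_i$. In each cell $i>j$, move all load to $R_i$. In cell $j$, proceed as follows.

- If $d_t\notin\{j-1,j\}$, put the center at $L_j$ or $R_j$ by a fair coin toss, and give the other vertex load $h/2$. Set $F_t=0$.
- If $d_t\in\{j-1,j\}$, one vertex of the cell is about to leave the line. Give it load $h$, and put the center at the other vertex. Set $F_t=1$.

No other load moves. Let $W_t$ be the expectation of the star after step $t$ over the coin tosses, and let $|W_t|$ be its total weight.

**Lemma 7** *For every sequence $(d_t)$, conditions (a) and (b) hold. Moreover, with $\lambda=1/(2r)$,*

$$|W_k|\le|W_0|\;e^{\lambda k}\;\mathbb E\exp\Big(\lambda\sum_{t=1}^kF_t\Big).$$

**Proof** We claim that before each step, the cell of the center carries no load and every other cell carries at most $h/2$. This is true initially. After a step, load on the line occurs only at $L_i$ for $i<j$, at $R_i$ for $i>j$, and at the partner of the center. So each pair in (9) has at most one loaded vertex, and the pair containing the center has none. A load exceeding $h/2$ leaves the line at once, and $h$ never decreases. The claim follows.

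The center and the loads move only within pairs of $K_t$. New load is created only on the pair of the center, which had none before. Hence (a) holds for every outcome of the coin tosses, and so it holds in expectation.

To prove (b), let $a_I$ be the $W_t$-weight of the edge of $K_t$ at $I$, and put $\pi_I=\mathbb E[h\,\mathbf 1_{X_t=I}]$. In both cases of the rule for cell $j$, we have $\pi_I\le a_I$. Call a vertex of the line at step $t$ *retained* if it stays in the line afterward. This property does not depend on the coins. The center $X_t$ is always retained, and retained vertices have load at most $h/2$. Now

$$(W_t)_{IJ}=\mathbb E\big[\mathbf 1_{X_t=I}\,y_t(J)+\mathbf 1_{X_t=J}\,y_t(I)\big].$$

This is at most $(\pi_I+\pi_J)/2$ if both vertices are retained, and at most $\pi_I$ if $J$ is not retained. The remaining case is symmetric, so (b) holds.

Finally, the total load $Y_t$ satisfies $Y_{t-1}\ge rh$. Hence

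$$Y_t=Y_{t-1}+(1+F_t)h/2\le Y_{t-1}e^{\lambda(1+F_t)} .$$

Taking expectations of the resulting bound on $Y_k$ completes the proof. (QED)

It remains to make the steps with $F_t=1$ rare.

**Lemma 8** *There is an absolute constant $C_0$ such that, for a suitable initial cell and a suitable sequence $(d_t)$,*

$$\mathbb E\exp\Big(\lambda\sum_{t=1}^kF_t\Big)\le\exp\big(\lambda k\,(C_0N^{-2}+16\lambda)\big).$$

**Proof** Draw the $d_t$ independently from the distribution

$$\mu_i=\frac\gamma{(\hat\imath+24)(\hat\imath+25)},\qquad\hat\imath=\min\{i,N-i\},\quad0\le i\le N,$$

where $\gamma$ is the normalizing constant. It suffices to prove the bound on average over this choice. From $1=\sum_i\mu_i\le\gamma/12$ and $\mu_0\le1$, we get $12\le\gamma\le600$.

Put $u_i=\Pr(d_t>i)-\Pr(d_t<i)$. By the symmetry of $\mu$,

$$|u_i|\ge\sum_{\hat\imath<l\le N/2}\mu_l=\frac\gamma{\hat\imath+25}-\frac\gamma{N/2+25}.$$

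Using $(u-v)^2\ge u^2/2-v^2$ and $\gamma\ge12$, we obtain

$$u_i^2\ge3\mu_i-4\gamma^2/N^2.\tag{11}$$

Suppose that $j_t=j$. By (9), if $d_t>j$, then $j_{t+1}$ is $j$ or $j+1$ with equal probability. If $d_t<j-1$, it is $j$ or $j-1$ with equal probability. Otherwise $j_{t+1}=j$ and $F_t=1$. So the probabilities of moving up and down are $(1-\mu_j+u_j)/4$ and $(1-\mu_{j-1}-u_{j-1})/4$, respectively. These formulas also hold for $j=1$ and $j=N$.

Define $V$ on $\{1,\dots,N\}$ by $V(1)=0$ and $V(j+1)-V(j)=-4u_j$. Put

$$Z_t=F_t+V(j_{t+1})-V(j_t),$$

so that $|Z_t|\le4$. From $u_{j-1}-u_j=\mu_{j-1}+\mu_j$, $\;|u_i|\le1$ and (11),

$$\begin{aligned}\mathbb E[Z_t\mid\text{past}]&=\mu_{j-1}+\mu_j-(1-\mu_j+u_j)u_j+(1-\mu_{j-1}-u_{j-1})u_{j-1}\\&\le3(\mu_{j-1}+\mu_j)-u_{j-1}^2-u_j^2\\&\le C_0N^{-2},\end{aligned}$$

where $C_0=8\cdot600^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that

$$\mathbb E[e^{\lambda Z_t}\mid\text{past}]\le\exp(\lambda C_0N^{-2}+16\lambda^2).$$

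Choose $j_1$ to minimize $V$. Then $\sum_tF_t\le\sum_tZ_t$, and iterating the last inequality proves the lemma. (QED)

Combining the three lemmas gives the lower bound.

**Theorem 9** *There are absolute constants $C$ and $p_0$ with the following property. For all $p\ge p_0$ and $k\ge1$, there are a real symmetric matrix with blocks of size $4(k+1)p^2$ and a choice of eigenvector matrices for which*

$$S_k\ge\left(1-\frac1{4p-Cp^{1/3}}\right)^kS_0>0 .$$

*In these $k$ steps, every greedy matching is unique and the eigenvalues of every pivot submatrix are in ascending order.*

**Proof** Lemmas 7 and 8 give $|W_k|\le e^{k/\rho}|W_0|$, where

$$\rho=\frac{2r}{1+C_0N^{-2}+16\lambda}\ge2r-\frac{2C_0r}{N^2}-16 .$$

Since $q-8N<r\le q$ and $q^{1/3}\le N<2q^{1/3}$, we have $\rho\ge4p-Cp^{1/3}>1$ for a suitable absolute constant $C$ and all large $p$.

To make (1) strict, define further weights $U_t$, starting from $U_0=0$. For distinct $e,f\in K_t$, place the whole weight $U_{t-1}(e,f)$ on one edge joining $e$ to $f$. If $t<k$, choose this edge outside $K_{t+1}$, which contains at most two of the four candidates. Give each edge of $K_t$ the weight $1+|U_{t-1}|$. By (10), the weights $U_t$ satisfy (a).

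For every $\tau>0$, the weights $W_t+\tau U_t$ then satisfy (a), and they satisfy (1) strictly outside $K_t$. Apply Lemma 6 with

$$w^{(j)}=W_{k-j}+\tau U_{k-j},\qquad M_j=K_{k-j}.$$

As $\tau\to0$, the ratio $S_k/S_0$ tends to $|W_0|/|W_k|\ge e^{-k/\rho}>(1-1/\rho)^k$. A sufficiently small $\tau$ therefore gives the result. (QED)

Let $\Gamma_p(k)$ be the supremum of $S_k/S_0$ over all runs of the method on symmetric matrices of any size with $S_0>0$. Theorems 5 and 9 determine its long-run behavior.

**Corollary 10** *For $p\ge p_0$,*

$$1-\frac1{4p-Cp^{1/3}}\;\le\;\limsup_{k\to\infty}\Gamma_p(k)^{1/k}\;\le\;1-\frac1{4p-p^{1/3}/4}.$$

## 5. Conclusion

We improved the global convergence bound for the parallel block Jacobi method with greedy dynamic ordering by analyzing many steps together. In the worst case over all matrix sizes and choices of eigenvectors, the long-run convergence factor is $1-1/(4p-\Theta(p^{1/3}))$. In particular, for large $p$ the greedy strategy does not attain the rate $1-1/(2p-1)$ guaranteed by exact matching, even over a long run.

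Our lower bound lets the block size grow with the number of steps and uses the freedom in choosing eigenvectors for a multiple eigenvalue. Whether a better rate holds for a fixed block size remains open, as does the optimal coefficient of $p^{1/3}$.
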